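# Without feed-forward, constant-depth readout on a line cannot efficiently learn matrix product states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every matrix product state (MPS) of $N$ qubits can be learned from a number of copies polynomial in $N$ and the bond dimension, provided that a suitable circuit precedes the measurement. We show that on a line this circuit cannot have constant depth, even at bond dimension three. We consider schemes that apply a nearest-neighbour circuit to one copy at a time and then measure every qubit, with no feed-forward within a copy. The circuits may depend on all earlier data, and ancillas may be inserted anywhere in the line. We give two explicit orthogonal MPS of bond dimension three that such schemes cannot distinguish with fewer than $\exp(N/2^{O(t^2)})$ copies at depth $t$, up to a constant factor. Efficient tomography and certification therefore need depth $\Omega(\sqrt{\log N})$. For bond dimension $O(\log^2N)$ and circuits without ancillas, we raise the bound to the optimal $\Omega(\log N)$.

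## I. Introduction

A quantum state with a short description need not be easy to measure. For matrix product states, Cramer *et al.* [1] gave two routes to efficient tomography. One disentangles the chain site by site. It works for every MPS of small bond dimension, but its circuit has depth proportional to $N$. The other needs only local measurements, but assumes that the state is generic. For exceptions such as the GHZ state, Ref. [1] recovers the missing phase from a string operator. For other twofold ambiguities it appeals to the protocol of Walgate *et al.* [2], in which each local basis depends on the outcomes already obtained on the same copy.

One would like a scheme with the generality of the first route and the constant depth of the second, and without this feed-forward. There has been progress in that direction. The disentangling circuit can be brought to logarithmic depth with long-range gates [3]. The shallow unitary designs of Schuster, Haferkamp and Huang [4] give logarithmic depth on a line. States that are sparse in an unknown product basis, including GHZ and W states, can be learned from polynomially many copies with no entangling gates, if the bases are adapted between copies [5].

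Lower bounds are known for general states. Gupta, He and O'Donnell [6] found a superposition of exponentially many product states that cannot be certified efficiently in product bases. The closest result to ours is due to Du *et al.* [7]. They prove that there exist two orthogonal states whose relative phase is hidden from every circuit below a threshold depth, which on a line is of order $\log N$. Neither statement concerns constant bond dimension. That case has a particular difficulty: the measurement circuit has more free parameters per site than the state, and it can be tailored to the state.

Here we show that the depth must nevertheless grow with $N$. The example combines two states discussed in Ref. [1]. It is a GHZ-type superposition of the vacuum and a row of W states.

## II. Results

A *readout of depth $t$* acts on one copy of a chain of $N$ data qubits. It inserts any number of ancillas in state $|0\rangle$ at any positions in the line. It then applies $t$ layers of arbitrary nearest-neighbour two-qubit gates and measures all qubits in the computational basis. A *scheme of depth $t$* applies such a readout to each of $T$ copies. Each readout may depend on all earlier outcomes, and classical computation is unrestricted.

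We say that a scheme *distinguishes* two states if it identifies each with probability at least $2/3$. Tomography that reaches fidelity above $1/2$ with probability $2/3$ distinguishes any two orthogonal states in its class. So does a test that certifies one of them.

### A. Hidden phases

For a readout with circuit $U$, define the overlap

$$
F(\phi,\chi)=\sum_x|\langle x|U|\phi\rangle|\,|\langle x|U|\chi\rangle| ,
$$

where the ancillas are left implicit. Let $A$ and $B$ be orthonormal, and put $\Psi_\pm=(A\pm B)/\sqrt2$. The probabilities of outcome $x$ under $\Psi_+$ and $\Psi_-$ differ by at most $2|\langle x|U|A\rangle||\langle x|U|B\rangle|$. The two distributions are therefore within total variation distance $F(A,B)$. Coupling the two experiments copy by copy shows that distinguishing them requires

$$
T\ \ge\ \frac1{3\sup F(A,B)}, \tag{1}
$$

where the supremum runs over the allowed readouts. This reduction is also used in Ref. [6]. It says that a readout sees the relative phase only to the extent that it fails to reveal the branch.

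For unit vectors, $F$ is the Bhattacharyya coefficient of the two outcome distributions. It cannot decrease when outcomes are discarded, and it is multiplicative over independent outcomes. For distributions at $\ell_1$ distance $d$ it obeys

$$
F\le\sqrt{1-d^2/4}\le e^{-d^2/8}. \tag{2}
$$

### B. Bond dimension three

Divide the chain into $m=\lfloor N/n\rfloor$ segments of $n$ qubits, and leave any remaining qubits in $|0\rangle$. With $|W_n\rangle=(|10\cdots0\rangle+\dots+|0\cdots01\rangle)/\sqrt n$, set

$$
|\Psi_\pm\rangle=\frac{|0\rangle^{\otimes nm}\pm|W_n\rangle^{\otimes m}}{\sqrt2}. \tag{3}
$$

Across any cut the first branch has Schmidt rank one and the second at most two. These are therefore orthogonal MPS of bond dimension at most three.

**Theorem 1.** *Let $t\ge1$ and $2^{6000t^2}\le n\le N$. A scheme of depth $t$ that distinguishes the states (3) uses*

$$
T\ge\tfrac13\exp\!\left(\frac{\lfloor N/n\rfloor}{8n^2}\right)
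$$

*copies.*

For fixed $t$ we may fix $n$, and the cost is then $e^{\Omega(N)}$. Alternatively, take $n=\lfloor N^{1/6}\rfloor$. For large $N$, this one pair of states requires $\frac13e^{\sqrt N/16}$ copies at every depth up to $\frac1{200}\sqrt{\log_2N}$. The constants are not optimized, and the result is meant asymptotically.

### C. An illustrative example

Suppose that the readout measures each qubit in a fixed basis, and that it tries to give $|W_n\rangle$ the same statistics as the vacuum. The one-site reductions differ in their $Z$ component, so every measurement axis must lie on the equator, at some angle $\varphi_j$. The outcomes at sites $j$ and $j'$ then have correlation $(2/n)\cos(\varphi_j-\varphi_{j'})$ in the W state and zero in the vacuum. Among three sites these cosines cannot all vanish. Every segment thus leaks a little information about the branch, and the leaks accumulate.

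A shallow circuit escapes this argument. It can teleport qubits over any distance, up to Pauli operators that are known afterwards. The outcomes in a long stretch can then be blind to a qubit inside that stretch, so light cones alone do not force a leak.

We argue instead that excitations cannot be passed along indefinitely. The entanglement that the measurement leaves between the two ends of an interval is at most $t$ bits, and it decreases as the interval grows. It is therefore nearly constant over a wide range of lengths. On this plateau we show that the outcomes have a Markov property to high precision. If the W state were invisible in every interval, the Markov property would make many of its separate pieces invisible in one common interval. The two ends of that interval are too small to hold them all.

### D. The optimal depth at polylogarithmic bond dimension

A larger bond dimension gives a stronger bound on the depth, for any connectivity.

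**Theorem 2.** *Let $N$ be sufficiently large and $\omega=\lfloor(\log_2N)/50\rfloor$. Consider circuits of two-qubit gates between arbitrary pairs of qubits, without ancillas, of depth at most $\omega$, whose forward and backward light cones each contain at most $\omega$ qubits. There are two orthogonal MPS of bond dimension $O(\log^2N)$ such that distinguishing them by adaptively chosen single-copy readouts with these circuits takes at least $\frac13e^{\sqrt N}$ copies.*

This excludes depth up to $\omega/2$ on a line and up to $\log_2\omega$ with unrestricted connectivity. These are the scalings found in Ref. [7]. What Theorem 2 adds is the bound on the bond dimension.

On a line the scaling is optimal. Depth $O(\log(ND/\epsilon))$ suffices to learn every MPS of bond dimension $D$ to infidelity $\epsilon$ in polynomial time. This follows by combining Refs. [1] and [4]. We include the short argument in the Methods and claim no novelty for it.

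## III. Discussion

The states (3) are easy to measure once either restriction is lifted. With feed-forward along the chain, single-qubit measurements distinguish them perfectly from one copy [2]. With logarithmic depth they can be learned from scratch. Theorem 1 shows that adaptivity between copies, ancillas in the line and unlimited post-processing cannot together replace these resources. In particular, the string operator that completes the tomography of a GHZ state has no general constant-depth counterpart on a line.

The proof of Theorem 1 never counts gates. It applies unchanged to two staggered layers of arbitrary unitaries on blocks of $2t$ qubits. It does use the one-dimensional geometry, and it does not cover joint measurements on several copies.

For schemes without ancillas whose cost is polynomial in $N$ and $D$, with $D\le\mathrm{poly}(N)$ and constant $\epsilon<1/2$, the required depth on a line is $\Theta(\log N)$. At fixed $D\ge3$ we have not determined it: it lies between $\Omega(\sqrt{\log N})$ and $O(\log N)$. The square root arises because our proof may try $O(t)$ ranges of lengths, each of ratio $2^{O(t)}$, before it finds a plateau.

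## IV. Methods

Entropies are in nats, and $\|\cdot\|_1$ denotes the trace norm or the $\ell_1$ norm. Sections A–E prove Theorem 1. They use three ideas from elsewhere: the entanglement left between two ends by measuring the middle [8], the choice of a length scale by entropy decrement [9], and the reversibility of a process that loses little entanglement [10].

### A. Cells and junctions

Fix a readout of depth $t$ and put $M=2^t$. After padding with idle ancillas, divide the line into *cells* of $2t$ qubits. Cell $i$ has a left half $L_i$ and a right half $R_i$, each of dimension $M$.

Consider the gates that cross from cell $i$ to cell $i+1$, together with all gates in their causal future. These act within $R_iL_{i+1}$. The gates that belong to no such set act within single cells and can be performed first. The readout therefore applies a unitary to each cell, and then measures each *junction* $R_iL_{i+1}$ in an orthonormal basis. Call the outcome $x_i$.

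For an interval of cells $I=[a,b]$, write $x_I=(x_a,\dots,x_{b-1})$. This is the outcome of a projective measurement $\{E_I(x)\}$ on the input qubits of $I$. Only $L_a$ and $R_b$ remain unmeasured, so

$$
\operatorname{rank}E_I(x)=M^2. \tag{4}
$$

The *vacuum* is the all-zero input, and $p$ denotes its outcome probabilities. For a vector $v$ on the qubits of $I$, define

$$
\delta_I(v)=\sum_x\big|\langle v|E_I(x)|v\rangle-\|v\|^2p(x)\big| .
$$

Vectors on smaller intervals are extended by $|0\rangle$'s. For a unit vector, $\delta_I$ is the $\ell_1$ distance of its statistics from those of the vacuum. In general,

$$
|\delta_I(v)-\delta_I(v')|\le2\big\||v\rangle\langle v|-|v'\rangle\langle v'|\big\|_1\le2\|v-v'\|\,(\|v\|+\|v'\|). \tag{5}
$$

Let $w_I$ be the sum, over the data qubits $j$ in $I$, of the basis state with a single $1$ at $j$. Then $\|w_I\|^2$ is the number of data qubits in $I$. If these all belong to one segment, the reduction of its W state to $I$ is

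$$
\frac1n\Big(|w_I\rangle\langle w_I|+(n-\|w_I\|^2)\,|0\rangle\langle0|\Big).
$$

The distributions of $x_I$ in the two branches of (3) are then at $\ell_1$ distance $\delta_I(w_I)/n$. Our goal is to find, in each segment, such an interval with

$$
\delta_I(w_I)\ge1. \tag{6}
$$

To allow for ancillas we measure lengths in *groups*. A group is a cell that contains data, together with the data-free cells immediately after it. It holds between $1$ and $2t$ data qubits. Set

$$
k=2M^2+1,\qquad Q=2^{19}k^6t^3,\qquad\Lambda=kQ^3 .
$$

Since $k\le2^{2t+2}$, we have $\Lambda\le2^{133t}$. At least $n/2t-2$ consecutive groups have all their data in a given segment. For $n\ge2^{6000t^2}$ this number is at least $\Lambda^{45t}$.

### B. An entanglement plateau

On vacuum input, conditioning on $x_I$ leaves $L_aR_b$ in a pure state. Let $f(I)$, also written $f[a,b]$, be its entanglement entropy averaged over $x_I$. Then $0\le f\le\ln M\le t$.

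Extending $I$ to the right splits each conditional state of $L_a$ into an ensemble, so $f$ cannot increase, by concavity of the entropy. The same holds on the left, using $R_b$. Thus $I\subseteq I'$ implies $f(I')\le f(I)$.

Start from $\Lambda^{45t}$ consecutive groups in the segment and divide them into $\Lambda$ parts of equal length. If $f$ on some part exceeds $f$ on the whole by more than $1/64$, pass to that part and repeat. This cannot happen $45t$ times, because $45t/64>\ln M$. We arrive at an interval $Y=[e_0,e]$ that consists of $\Lambda$ *blocks*, each of $\ell\ge1$ groups, such that

$$
f(Z)\le f(Y)+\tfrac1{64}\qquad\text{for every block }Z. \tag{7}
$$

The next lemma says that whatever survives the passage through one block reaches the end of $Y$ almost unmeasured. Let $Z=[a,b]$ be a block and $\nu$ a Hermitian operator on $R_{a-1}$. For $d\ge a$, feed vacuum into cells $a,\dots,d$, apply their unitaries, and measure junctions $a-1,\dots,d-1$. Write $\mathcal N_{d,y}(\nu)$ for the unnormalized operator left on $R_d$ by the outcome $y$.

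**Lemma 1.** *For every block $Z=[a,b]$ and every Hermitian $\nu$,*

$$
\sum_y\|\mathcal N_{b,y}(\nu)\|_1\le\sum_y\|\mathcal N_{e,y}(\nu)\|_1+\tfrac14\|\nu\|_1, \tag{8}
$$

$$
\sum_y|\operatorname{tr}\mathcal N_{e,y}(\nu)|\le\sum_y|\operatorname{tr}\mathcal N_{b,y}(\nu)|+\tfrac14\|\nu\|_1. \tag{9}
$$

*Proof.* Let $x=x_{[a,b]}$ and let $x'=x_{[a,e]}$ extend it. Let $\phi_x$ on $L_aR_b$ and $\phi_{x'}$ on $L_aR_e$ be the conditional pure density operators. Let $\sigma_x$ and $\sigma_{x'}$ be their reductions to $L_a$. Since $\sigma_x$ is the conditional average of $\sigma_{x'}$, the relative entropy satisfies

$$
\mathbb E\,S(\sigma_{x'}\|\sigma_x)=f[a,b]-f[a,e]\le f(Z)-f(Y)\le\tfrac1{64}.
$$

Write $\mathcal F=\|\sqrt{\sigma_{x'}}\sqrt{\sigma_x}\|_1^2$. Then $S(\sigma_{x'}\|\sigma_x)\ge-\ln\mathcal F\ge1-\mathcal F$. Uhlmann's theorem gives unitaries $V_{x'}:R_e\to R_b$ with

$$
\mathbb E\,\|V_{x'}\phi_{x'}V_{x'}^\dagger-\phi_x\|_1=\mathbb E\,2\sqrt{1-\mathcal F}\le\tfrac14 .
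$$

Now tensor with $\nu$ and measure the junction $R_{a-1}L_a$. This measurement commutes with $V_{x'}$ and contracts the trace norm. Hence the two families

$$
V_{x'}\,\mathcal N_{e,(x_{a-1},x')}(\nu)\,V_{x'}^\dagger
\qquad\text{and}\qquad
p(x'|x)\,\mathcal N_{b,(x_{a-1},x)}(\nu)
$$

differ by at most $\|\nu\|_1/4$ in summed trace norm. Comparing their trace norms gives (8), and comparing their traces gives (9). ∎

### C. From constant precision to a precise Markov property

The error $1/4$ in Lemma 1 is much larger than the signal we seek, which is an inverse power of $M$. We use the lemma as a contraction, to amplify the precision.

Divide $Y$ into $Q$ *windows* of $kQ^2$ blocks each. To a window $[\alpha,\beta]$ assign the number

$$
\big(f[\beta,e]-f[\alpha,e]\big)+\big(f[e_0,\alpha]-f[e_0,\beta]\big).
$$

By monotonicity both brackets are nonnegative, and each sums to at most $t$ over the windows. Fix a window $X=[\alpha,\beta]$ whose number is at most $2t/Q$. Put $\lambda=14\sqrt{t/Q}$.

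**Lemma 2.** *Let $I\subseteq X$ be a union of more than $2Q$ consecutive blocks. Let $I^\circ$ be $I$ without its first $Q$ and last $Q$ blocks. Every vector $v$ on $I^\circ$ satisfies*

$$
\delta_X(v)\le\delta_I(v)+4\lambda\|v\|^2 .
$$

*Proof.* Let $c$ be the first cell of $I$. Let $u=x_{[\alpha,c]}$ be the outcomes of $X$ that lie to the left of $I$, and put $z_b=x_{[c,b]}$ for $b\ge c$. On vacuum input, let $\rho_b(u,z_b)$ be the unnormalized state of $R_b$ for these outcomes, and let $\rho_b(z_b)$ be its sum over $u$. Define

$$
r(b)=\sum_{u,z_b}\big\|\rho_b(u,z_b)-p(u|z_b)\,\rho_b(z_b)\big\|_1\le2 .
$$

This measures how much $R_b$ knows about $u$ beyond what $z_b$ reveals. For $d\ge b$, define also

$$
\Delta(b,d)=\sum_{u,z_d}p(z_d)\,\big|p(u|z_d)-p(u|z_b)\big| .
$$

Let $b_j$ be the last cell of the $j$th block of $I$. We first show that $r(b_j)\le\lambda$ for some $j\le Q$.

*Two information bounds.* The conditional mutual information between $u$ and $R_e$ given $z_e$ equals $f[c,e]-f[\alpha,e]$. By the choice of $X$ this is at most $2t/Q$. Pinsker's inequality gives

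$$
r(e)\le2\sqrt{t/Q}. \tag{10}
$$

The outcomes $z_e$ depend on $u$ only through $R_c$. By Holevo's bound, their mutual information with $u$ is at most $\ln M\le t$. The chain rule and Pinsker's inequality give $\sum_j\Delta(b_j,b_{j+1})^2\le2t$, and hence

$$
\sum_{j=1}^{Q-1}\Delta(b_j,b_{j+1})\le\sqrt{2tQ}. \tag{11}
$$

*The contraction.* Write $b=b_j$ and $b'=b_{j+1}$. The operators

$$
\nu_{u,z_b}=\rho_b(u,z_b)-p(u|z_b)\,\rho_b(z_b)
$$

have summed trace norm $r(b)$. Propagating them to a cell $d>b$ produces the operators

$$
\rho_d(u,z_d)-p(u|z_b)\,\rho_d(z_d).
$$

The absolute values of their traces sum to $\Delta(b,d)$. Let $g(d)$ be the sum of their trace norms. Replacing $p(u|z_b)$ by $p(u|z_d)$ shows that

$$
|g(d)-r(d)|\le\Delta(b,d).
$$

Apply Lemma 1 for the block $[b+1,b']$ to each $\nu_{u,z_b}$ and sum. This gives

$$
g(b')\le g(e)+\tfrac14r(b),\qquad\Delta(b,e)\le\Delta(b,b')+\tfrac14r(b).
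$$

Therefore

$$
\begin{aligned}
r(b')&\le g(e)+\tfrac14r(b)+\Delta(b,b')\\
&\le r(e)+\Delta(b,e)+\tfrac14r(b)+\Delta(b,b')\\
&\le\tfrac12r(b)+r(e)+2\Delta(b,b').
\end{aligned}
$$

Sum this over $j=1,\dots,Q-1$, and use (10), (11) and $r(b_1)\le2$. We obtain

$$
\sum_{j=1}^Qr(b_j)\le4+4\sqrt{tQ}+4\sqrt{2tQ}\le Q\lambda .
$$

So some $b=b_j$ with $j\le Q$ has $r(b)\le\lambda$.

*Discarding the outer outcomes.* We may assume $\|v\|=1$. The input $v$ is vacuum on all cells up to $b$. The remaining outcomes $y=x_{[b,\beta]}$ are described by a POVM $\{\Gamma_y\}$ on $R_b$ that depends on $v$. The outcome distribution is thus

$$
P_v(u,z_b,y)=\operatorname{tr}[\Gamma_y\,\rho_b(u,z_b)] .
$$

It lies within $\ell_1$ distance $r(b)\le\lambda$ of $p(u|z_b)P_v(z_b,y)$. The same is true for the vacuum, with the same kernel $p(u|z_b)$. The triangle inequality gives

$$
\delta_X(v)\le\delta_{[c,\beta]}(v)+2\lambda .
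$$

The form of the readout, condition (7) and the choice of $X$ are all symmetric under reflection. The mirrored argument removes the outcomes to the right of $I$ and gives $\delta_{[c,\beta]}(v)\le\delta_I(v)+2\lambda$. ∎

### D. The ends of a window cannot hold all its excitations

Divide $X$ into $k$ *pieces* of $Q^2$ blocks. Each piece has $h=Q^2\ell$ groups. Write $w_s$ for the vector $w$ of the $s$th piece. These vectors are orthogonal, and $h\le\|w_s\|^2\le2th$.

**Lemma 3.** *Some union $I$ of consecutive pieces has $\delta_X(w_I)\ge h/(2k^2)$.*

*Proof.* For each outcome $x$ of $X$, form the real symmetric $k\times k$ matrices

$$
G_{ss'}(x)=\operatorname{Re}\langle w_s|E_X(x)|w_{s'}\rangle,\qquad H(x)=G(x)-p(x)\operatorname{diag}(\|w_s\|^2).
$$

By (4), $G(x)$ has rank at most $2M^2<k$. A real unit vector $y$ in its kernel has $|y^TH(x)y|\ge hp(x)$. Hence

$$
\sum_x\sum_{s,s'}|H_{ss'}(x)|\ge h. \tag{12}
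$$

Let $H_{[s,s']}$ be the sum of the entries whose row and column both lie in $[s,s']$, with the value zero for an empty range. Then $\sum_x|H_{[s,s']}(x)|=\delta_X(w_I)$, where $I$ is the union of pieces $s,\dots,s'$. We have $H_{ss}=H_{[s,s]}$ and, for $s<s'$,

$$
2H_{ss'}=H_{[s,s']}-H_{[s+1,s']}-H_{[s,s'-1]}+H_{[s+1,s'-1]} .
$$

Each of the $k^2$ entries therefore contributes at most $2\max_I\delta_X(w_I)$ to (12). ∎

### E. Proof of Theorem 1

Take $I$ from Lemma 3 and let $v=w_{I^\circ}$. The removed blocks contain $2h/Q$ groups, so

$$
\|v\|^2\le\|w_I\|^2\le2tkh,\qquad\|w_I-v\|^2\le4th/Q .
$$

By (5), exchanging $w_I$ and $v$ changes $\delta_X$ or $\delta_I$ by at most $12th\sqrt{k/Q}$. Make this exchange, apply Lemma 2, and exchange back:

$$
\begin{aligned}
\frac h{2k^2}\le\delta_X(w_I)&\le\delta_I(w_I)+24th\sqrt{k/Q}+112\,tkh\sqrt{t/Q}\\
&\le\delta_I(w_I)+136\,tkh\sqrt{t/Q}\\
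&\le\delta_I(w_I)+\frac h{4k^2}.
\end{aligned}
$$

The last step uses $Q=2^{19}k^6t^3$. Since $h\ge Q^2\ge4k^2$, this proves (6).

Choose one such interval in each of the $m$ segments, and discard all other outcomes. The intervals are disjoint, and both branches of (3) are products over segments. The retained outcomes $x_I$ are therefore independent in each branch. For each interval, their distributions in the two branches are at $\ell_1$ distance at least $1/n$. By (2), every readout of depth $t$ has

$$
F\big(|0\rangle^{\otimes nm},|W_n\rangle^{\otimes m}\big)\le e^{-m/(8n^2)} .
$$

Equation (1) completes the proof. ∎

### F. Proof of Theorem 2

Take $m=\lfloor N/n\rfloor$ segments of length $n=\lfloor N^{1/3}\rfloor$. Put $\eta=2^{-7\omega}$ and $K=C\omega^2$, with $C$ a large integer constant. The first $\lceil\log_2(K+1)\rceil$ qubits of each segment hold a label $s\in\{1,\dots,K\}$ in binary. Every other qubit $j$ of the segment holds a state $\theta_{j,s}$. These states are chosen independently and uniformly on the Bloch sphere. Leftover qubits are in $|0\rangle$.

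A choice of labels $\mathbf s$ for all segments defines a product state $\theta(\mathbf s)$. These states are orthonormal and orthogonal to the vacuum $A$. Let

$$
B=K^{-m/2}\sum_{\mathbf s}\theta(\mathbf s).
$$

This is a product over segments of sums of $K$ product states. So $(A\pm B)/\sqrt2$ have bond dimension at most $K+1$.

*One output bit.* An output bit measures $O=U^\dagger Z_iU$, which is supported on its backward light cone $S$. Consider cones that avoid the label qubits and leftover qubits. For a uniformly random product state $\theta$ on $S$, put

$$
q=\langle\theta|O|\theta\rangle-\langle0|O|0\rangle .
$$

This function is affine in each Bloch vector. Since $O$ is traceless and $O^2=1$, some nonconstant coefficient of $q$ has modulus at least $2^{-\omega}$.

For a uniformly random unit vector $\mathbf r\in\mathbb R^3$,

$$
\mathbb E\,|a_0+\mathbf a\cdot\mathbf r|^{-1/2}\le3\max(|a_0|,|\mathbf a|)^{-1/2}.
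$$

Indeed, $\mathbf a\cdot\mathbf r$ is uniform on $[-|\mathbf a|,|\mathbf a|]$, so the expectation is at most $2|\mathbf a|^{-1/2}$. This suffices if $|\mathbf a|\ge|a_0|/2$. Otherwise $|a_0+\mathbf a\cdot\mathbf r|\ge|a_0|/2$ always.

Applying this bound one qubit at a time gives $\mathbb E|q|^{-1/2}\le3^\omega2^{\omega/2}$. By Markov's inequality,

$$
\Pr(|q|<\eta)\le2^{-\omega}.
$$

*All circuits at once.* Fix $S$, $O$ and the labels of the segments that meet $S$. Shifting all labels by a common amount modulo $K$ gives $K$ independent random product states on $S$. The probability that more than half of them have $|q|<\eta$ is at most $2^{K-\omega K/2}$.

The operator $O$ is determined by at most $\omega^2$ gates on $S$. Approximate each gate to within $\eta/(8\omega^2)$. This gives $2^{O(\omega^3)}$ operators of the same form that approximate every possible $O$ to within $\eta/4$ in operator norm. There are at most $(NK+1)^\omega$ choices of $S$ and the relevant labels, and $\log N=O(\omega)$.

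For large $C$, a union bound therefore yields states $\theta_{j,s}$ with the following property. For every such cone, every allowed $O$ and every labelling, at least half of the shifts have $|q|\ge\eta/2$. Fix these states.

*Accumulating the leaks.* Fix an allowed circuit. There are $o(N/\omega)$ label qubits and leftover qubits, so at least $N/2$ backward cones avoid them. Each backward cone meets at most $\omega^2$ backward cones, itself included. We can thus select $J\ge N/(2\omega^2)$ of these outputs with disjoint cones.

Call $\mathbf s$ *good* if at least $J/4$ selected outputs have $|q|\ge\eta/2$ on $\theta(\mathbf s)$. For uniformly random $\mathbf s$, the expected number of such outputs is at least $J/2$. Changing one label changes this number by at most $n$. By McDiarmid's inequality, the labellings that are not good contribute to $B$ a vector of norm at most $e^{-J^2/(16mn^2)}$.

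The selected outputs are independent on any product input. For good $\mathbf s$, Eq. (2) therefore gives $F(A,\theta(\mathbf s))\le e^{-J\eta^2/128}$. Now $F(A,\chi)$ is a seminorm in $\chi$ and is at most $\|\chi\|$. Hence

$$
F(A,B)\le e^{-J^2/(16mn^2)}+K^{m/2}e^{-J\eta^2/128}.
$$

Here $J^2/(mn^2)=\Omega(N^{2/3}/\omega^4)$ and $J\eta^2=\Omega(N^{0.72}/\omega^2)$, while $m\ln K=O(N^{2/3}\ln\omega)$. So $F(A,B)\le e^{-\sqrt N}$ for large $N$, and (1) applies. ∎

### G. Logarithmic depth suffices

Corollary 1 of Ref. [4] gives unitary 3-designs on $i$ qubits, with relative error $\xi$, by random ancilla-free circuits on a line of depth $O(\log(i/\xi))$. For each $i$, use fresh copies to measure the reduction $\rho_i$ to the first $i$ qubits after such a circuit $U$.

For a unit vector $v$ and outcome $x$, consider the quantity $(2^i+1)|\langle x|U|v\rangle|^2$. For Haar-random $U$ it has mean $1+\langle v|\rho_i|v\rangle$ and second moment at most $6$. The design changes both by at most a factor $1\pm\xi$. A median of means therefore estimates $\langle v|\rho_i|v\rangle$ to within $O(\xi)$. If $v$ is an MPS, the quantity can be computed in time polynomial in $i/\xi$ and its bond dimension.

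Now follow the sweep of Ref. [1] on these data. Suppose that a subspace $\mathcal G_{i-1}$ of the first $i-1$ qubits, of dimension at most $D$, has been chosen, starting from $\mathcal G_0=\mathbb C$. By polarization, estimate the compression of $\rho_i$ to $\mathcal G_{i-1}\otimes\mathbb C^2$ to within $\zeta$ in operator norm. Let $\mathcal G_i$ be spanned by the $D$ leading eigenvectors of the estimate, or by all of them if there are fewer. For $i=N$ keep only one.

Since $\operatorname{rank}\rho_i\le D$ and $\rho_N$ is pure, each step loses weight at most $2D\zeta$. All vectors involved are MPS of bond dimension $O(D)$. The choice $\zeta=\epsilon/(2ND)$ and $\xi=\Theta(\zeta/D)$ gives fidelity at least $1-\epsilon$ with high probability. The depth is $O(\log(ND/\epsilon))$, and the number of copies and the running time are polynomial in $N$, $D$ and $1/\epsilon$.

## References

1. M. Cramer *et al.*, *Efficient quantum state tomography*, Nat. Commun. **1**, 149 (2010); arXiv:1101.4366.
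2. J. Walgate, A. J. Short, L. Hardy and V. Vedral, *Local distinguishability of multipartite orthogonal quantum states*, Phys. Rev. Lett. **85**, 4972 (2000).
3. C.-Y. Lin, N.-H. Chia and S.-H. Hung, *Efficient matrix product state learning in logarithmic depth*, preprint (2025).
4. T. Schuster, J. Haferkamp and H.-Y. Huang, *Random unitaries in extremely low depth*, arXiv:2407.07754.
5. S. Lee, L. Jiang and K. Sharma, *Learning sparse quantum states from single-qubit measurements*, arXiv:2609.35648.
6. M. Gupta, W. He and R. O'Donnell, *Few single-qubit measurements suffice to certify any quantum state*, arXiv:2506.11355.
7. Z. Du, S. Cheng, H. Ye, J. Chen, X. Yuan and X. Ma, *Complexity-driven transitions in quantum observation*, arXiv:2606.09765.
8. F. Verstraete, M. Popp and J. I. Cirac, *Entanglement versus correlations in spin systems*, Phys. Rev. Lett. **92**, 027901 (2004).
9. T. Tao, *The logarithmically averaged Chowla and Elliott conjectures for two-point correlations*, Forum Math. Pi **4**, e8 (2016).
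10. B. Schumacher and M. D. Westmoreland, *Approximate quantum error correction*, Quantum Inf. Process. **1**, 5 (2002).
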